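\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Nb}{\mathcal{N}}
\begin{document}

\title{\bfseries A short proof of quasi-synchronization in mean for asynchronous bounded confidence dynamics with graph-dependent inertia}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Su, Wang, Chen and Shen introduced a bounded confidence model on $[0,1]$ in which a random set of agents communicates at each time. Their main theorem says that sufficiently small i.i.d.\ noise, with zero mean and positive variance, drives the model to quasi-synchronization in mean. We give a short self-contained proof based on one Lyapunov function. The admissible noise amplitude does not depend on the noise law, and the bound holds after a time of order $1/\sigma^2$, where $\sigma^2$ is the noise variance. The original statement leaves open what the inertial coefficients may depend on. We allow any dependence on the agent, the time, and the history of the communicating sets and confidence graphs. This includes all prescribed coefficients and the Deffuant-Weisbuch (DW) and Hegselmann-Krause (HK) rules. A separate example shows that the statement is false if the coefficients may also use the exact opinion values.
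\end{abstract}

\textbf{Keywords}: Quasi-synchronization in mean, noise, asynchronous updating, bounded confidence, Lyapunov function

\section{Introduction}

In a bounded confidence model, an agent listens only to those whose opinions are close to its own. The standard examples are the HK model \cite{HK}, where everybody updates at once, and the DW model \cite{DW}, where one random pair does. Without noise both may freeze into separate clusters, and simulations show that noise can bring the clusters together \cite{Carro,Pineda}. For the HK model, Su, Chen and Hong \cite{SCH} proved that small noise almost surely brings all opinions within the confidence threshold and keeps them there. This was later extended to the real line \cite{SGCC} and to bounded regions in higher dimensions \cite{SJYC}.

Su, Wang, Chen and Shen \cite{SWCS} placed the two models in a common asynchronous framework. They showed that almost sure synchronization fails there, because an agent can stay silent long enough for the noise to carry it away. Their main result, Theorem 3.1 of \cite{SWCS}, is that for small noise the upper limit of the \emph{expected} diameter is still at most the confidence threshold. We know of no other proof of this result. Their argument reaches a narrow configuration through a noise protocol taken from \cite{SCH,SGCC}. It then follows pairwise distances along runs of consecutive steps in which the extreme agents communicate. It does not estimate how long the system needs to recover after it has split, and this leaves a gap (Remark \ref{rem:gap}).

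In this paper we derive the theorem from a one-step inequality for a weighted diameter $\Phi$. No noise protocols, runs of favorable events or results from the opinion dynamics literature are needed. The idea is to compare two time scales. Let $\delta$ be the amplitude of the noise and $\sigma^2$ its variance. Separate clusters move like random walks, so they merge in time $O(1/\sigma^2)$. The cube of $\Phi$, evaluated on one cluster, grows on average by only $O(\delta\sigma^2)$ per step. Hence for small $\delta$ clusters merge much faster than they break.

One hypothesis has to be made explicit. In \cite{SWCS} the inertial coefficients lie in an interval $[\alpha,1-\alpha]$, but it is not said what they may depend on. We let them depend arbitrarily on the agent, the time, and the past and present communicating sets and confidence graphs. This covers both rules considered there. We also prove that the theorem becomes false if they may be chosen by looking at the exact opinions. That example plays no part in the proof of the theorem.

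Our tools have known origins. Geometrically weighted sums of the sorted states were used as Lyapunov functions for noise-free averaging by Hendrickx and Tsitsiklis \cite{HT}, Bolouki and Malham\'e \cite{BM}, and Touri and Langbort \cite{TL}. Lemma \ref{lem:step} is a version of their inequality, and the counting step in its proof appears in Chazelle \cite[Theorem 2.1]{Chazelle}. The matrices $Q_t$ in Lemma \ref{lem:descent} are a finite-horizon form of the absolute probability processes used in \cite{TN,TL}. Isolated HK clusters are treated as random walks in \cite{SGCC,SJYC}. What we add is the comparison of the two time scales, uniformly in the noise law.

Section \ref{sec:model} describes the model. Section \ref{sec:main} proves the theorem and states the counterexample, and Section \ref{sec:concl} concludes. The counterexample is constructed in the Appendix.

\section{Model description and preliminaries}\label{sec:model}

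Let $\V=\{1,\dots,n\}$, $n\ge2$, be the agents, $x(t)\in[0,1]^n$ their opinions, and $\epsilon\in(0,1]$ the confidence threshold. The \emph{confidence graph} $G(t)$ joins $i\ne j$ when $|x_i(t)-x_j(t)|\le\epsilon$, and this distance is the \emph{length} of the edge. At time $t$ a random set $\U(t)\subset\V$ communicates. For $i\in\U(t)$, let $\Nb_i(t)$ be the set of members of $\U(t)$ joined to $i$ in $G(t)$. For $i\notin\U(t)$ put $\Nb_i(t)=\emptyset$. The model of \cite{SWCS} is
\begin{equation}\label{eq:model}
x(t+1)=\big(W(t)x(t)+\xi(t+1)\big)_{[0,1]},
\end{equation}
where $\xi$ is the noise, $(\cdot)_{[0,1]}$ truncates each coordinate to $[0,1]$, and the stochastic matrix $W(t)$ acts by
\begin{equation}\label{eq:W}
(W(t)x)_i=\begin{cases}
\alpha_i(t)x_i+\dfrac{1-\alpha_i(t)}{|\Nb_i(t)|}\displaystyle\sum_{j\in\Nb_i(t)}x_j,&\Nb_i(t)\ne\emptyset,\\[2ex]
x_i,&\Nb_i(t)=\emptyset.
\end{cases}
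\end{equation}
The inertial coefficients satisfy $\alpha_i(t)\in[\alpha,1-\alpha]$ for a fixed $\alpha\in(0,1/n]$. We assume the following.
\begin{itemize}
\item[(a)] The sets $\U(t)$ and the noises $\xi_i(t)$ are mutually independent.
\item[(b)] $\PP\{|\U(t)|=k\}=p_k$ with $p_0+p_1<1$, and all pairs of agents are equally likely to be contained in $\U(t)$.
\item[(c)] $\alpha_i(t)$ is a function of $i$, $t$, $\U(0),\dots,\U(t)$ and $G(0),\dots,G(t)$.
\end{itemize}
Conditions (a) and (b) follow from the assumptions of \cite{SWCS}, with either of the selection rules (2.4)(b) and (2.5) given there. Summing over all pairs, (b) gives
\begin{equation}\label{eq:q}
\PP\{i,j\in\U(t)\}\ge q:=\frac{2(1-p_0-p_1)}{n(n-1)}>0 .
\end{equation}
Condition (c) holds for any prescribed array $\{\alpha_i(t)\}$, for the DW rule $\alpha_i(t)\equiv\beta$, and for the HK rule $\alpha_i(t)=1/(|\Nb_i(t)|+1)$. Coefficients that also use randomness independent of the communicating sets and the noises are covered by conditioning on it.

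\begin{defn}[\cite{SWCS}]
Let $d_\V(t)=\max_{i,j}|x_i(t)-x_j(t)|$. The system achieves \emph{quasi-synchronization in mean} (i.m.) if $\limsup_{t\to\infty}\E\,d_\V(t)\le\epsilon$.
\end{defn}

Let $\F_t$ be generated by $\U(0),\dots,\U(t-1)$ and $\xi(1),\dots,\xi(t)$. Given the past up to a bounded stopping time, the future is again a system satisfying (a)--(c) with the same parameters. Our estimates are uniform over all such systems and all initial states, so we may \emph{restart} them at such a time.

\section{Main Results}\label{sec:main}

We first prove quasi-synchronization i.m.\ under (a)--(c), and then show that (c) cannot be dropped.

\subsection{Quasi-synchronization i.m.\ under small noise}

\begin{thm}\label{thm:main}
Consider the system \eqref{eq:model}--\eqref{eq:W} under (a)--(c). Let the noises be i.i.d.\ with mean zero, variance $\sigma^2>0$, and $|\xi_i(t)|\le\delta$ a.s. For every $\mu\in(0,1]$ there are $\bar\delta,C_0>0$, depending only on $\mu,n,\epsilon,\alpha,p_0,p_1$, such that for all $\delta\in(0,\bar\delta]$ and $x(0)\in[0,1]^n$,
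\[
\E\,d_\V(t)\le\mu\epsilon\qquad\text{for all }t\ge C_0/\sigma^2 .
\]
In particular, with $\mu=1$, the system achieves quasi-synchronization i.m.
\end{thm}

The choice $p_2=1$, $\alpha_i(t)\equiv\beta$ and $\alpha=\min\{\beta,1-\beta,1/n\}$ gives the DW case.

\begin{cor}
With noise as in Theorem \ref{thm:main}, the DW model with inertia $\beta\in(0,1)$ achieves quasi-synchronization i.m.\ from every initial state whenever $\delta\le\bar\delta(n,\epsilon,\beta)$.
\end{cor}

The proof uses three lemmas, all under the hypotheses of the theorem. We fix the constants, without trying to optimize them:
\[
b=\frac{\alpha}{2n},\qquad \rho=qb^n,\qquad \eta=\frac{\mu\rho\epsilon^2}{24n},\qquad
\bar\delta=\frac{\rho^3\eta^5}{(50n)^2},\qquad C_0=\frac{34n}{\rho\eta^2},
\]
and $H=\lfloor C_0/\sigma^2\rfloor$. Note that $\sigma\le\delta\le\rho\eta/4\le\epsilon/4$.

For $x\in\mathbb R^m$, $m\le n$, let $x_{[1]}\ge\dots\ge x_{[m]}$ be its sorted coordinates and $g_k=x_{[k]}-x_{[k+1]}$ its gaps. Define
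\begin{equation}\label{eq:Phi}
\Phi(x)=\sum_{k=1}^{m-1}(1-b^k)g_k=(1-b)\sum_{k=1}^m b^{k-1}\big(x_{[k]}-x_{[m]}\big).
\end{equation}
By the first formula, $\Phi(x)$ lies between half the \emph{width} $x_{[1]}-x_{[m]}$ and the whole width. It is unchanged by adding a constant vector and is not increased by truncation. By the second formula, $\Phi$ is the maximum of the linear forms $(1-b)\sum_k b^{k-1}(x_{\pi(k)}-x_j)$ over permutations $\pi$ and indices $j$. Hence it is subadditive and positively homogeneous.

Write $x_C$ for the restriction of $x$ to $C\subset\V$, and $\zeta(t)=\max_i|\xi_i(t)|$.

\begin{lem}\label{lem:step}
Suppose that no edge of $G(t)$ leaves $C$, and let $i,j\in C$ satisfy $|x_i(t)-x_j(t)|\le\epsilon$. Then
\[
\Phi(x_C(t+1))\le\Phi(x_C(t))-b^n|x_i(t)-x_j(t)|\,I_{\{i,j\in\U(t)\}}+2\zeta(t+1).
\]
\end{lem}

\begin{proof}
Let $x=x_C(t)$ and let $W$ be the block of $W(t)$ on $C$. This block is stochastic, its diagonal is positive, its pattern of zeros is symmetric, and its positive entries are at least $2b$. Let $A_k$ consist of the $k$ highest agents of $C$, with ties broken in a fixed order. Up to a constant vector $x=\sum_k g_k\mathbf 1_{A_k}$, so
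\[
\Phi(Wx)\le\sum_k g_k\,\Phi(W\mathbf 1_{A_k}).
\]
If no positive entry of $W$ links $A_k$ to its complement, then $W\mathbf 1_{A_k}=\mathbf 1_{A_k}$ and $\Phi(W\mathbf 1_{A_k})=1-b^k$. Otherwise $W\mathbf 1_{A_k}\in[0,1]^C$ is at most $1-2b$ at every agent outside $A_k$ and at some agent inside. At most $k-1$ of its coordinates then exceed $1-2b$, and the second formula in \eqref{eq:Phi} gives
\[
\Phi(W\mathbf 1_{A_k})\le(1-b^{k-1})+(1-2b)b^{k-1}=(1-b^k)-b^k .
\]
If $i,j\in\U(t)$, this second case occurs whenever $A_k$ separates $i$ from $j$, and the corresponding gaps add up to $|x_i-x_j|$. Finally, the noise adds at most $2\zeta(t+1)$ to $\Phi$, and truncation adds nothing.
\end{proof}

Put $\Phi(t)=\Phi(x(t))$, and let $\ell(t)$ be the greatest edge length in $G(t)$, or $0$ if there is no edge. Lemma \ref{lem:step} with $C=\V$ and \eqref{eq:q} give
\begin{equation}\label{eq:drift}
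\E[\Phi(t+1)\mid\F_t]\le\Phi(t)-\rho\,\ell(t)+2\delta .
\end{equation}
So $\Phi$ decreases unless all edges are short. If $\ell(t)\le\epsilon/2$, two agents with a common neighbor are themselves joined. Then $G(t)$ is a disjoint union of cliques, which we call \emph{clusters}. They have width at most $\ell(t)$ and are more than $\epsilon$ apart. The next lemma says that narrow clusters stay narrow.

\begin{lem}\label{lem:narrow}
Suppose $\ell(0)\le\eta$, and let $w(t)$ be the largest width at time $t$ of a cluster of $G(0)$. For an integer $0\le h\le H$, let
\[
\tau=\min\big\{h,\ \inf\{t:\ell(t)>\epsilon/2\}\big\}.
\]
Then $G(t)=G(0)$ for $t<\tau$, the clusters keep their order on the line for $t\le\tau$, and $\E\,w(\tau)\le2n\eta$.
\end{lem}

\begin{proof}
Let $t<\tau$ and $G(t)=G(0)$. Averaging keeps each agent in the interval spanned by its cluster. So at time $t+1$ the clusters have width at most $\epsilon/2+2\delta\le\epsilon$, lie in the same order, and are more than $\epsilon-2\delta\ge\epsilon/2$ apart. No edge is lost, and a new edge would force $\tau=t+1$. The first two claims follow by induction.

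Fix a cluster $C$ and put $Y(t)=\Phi(x_C(t))$. For $t<\tau$, apply Lemma \ref{lem:step} to the highest and lowest members $i,j$ of $C$:
\[
Y(t+1)\le\big(1-b^nI_{\{i,j\in\U(t)\}}\big)Y(t)+2\zeta(t+1).
\]
Given $\F_t$, the factor in parentheses has $L^3$ norm at most $(1-\rho)^{1/3}\le1-\rho/3$. Also $\E\,\zeta^3\le n\delta\sigma^2$. By Minkowski's inequality and the convexity of the cube,
\begin{equation}\label{eq:cube}
\E[Y(t+1)^3\mid\F_t]\le\Big(\big(1-\tfrac\rho3\big)Y(t)+\tfrac\rho3\cdot\tfrac6\rho\|\zeta\|_3\Big)^3
\le Y(t)^3+\frac{72n\delta\sigma^2}{\rho^2}.
\end{equation}
Summing up to $\tau$ gives $\E\,Y(\tau)^3\le\eta^3+72n\bar\delta C_0/\rho^2\le2\eta^3$. There are at most $n$ clusters, each of width at most $2Y$, so $\E\,w(\tau)^3\le16n\eta^3\le(2n\eta)^3$. Jensen's inequality finishes the proof.
\end{proof}

We now show that, away from synchronization, $\Phi$ loses a fixed amount within $O(1/\sigma^2)$ steps. Let $N=\lceil16n/\sigma^2\rceil$, so that $N\le H$.

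\begin{lem}\label{lem:descent}
If $d_\V(0)>\eta$, there is a stopping time $1\le S\le N+1$ such that $\E\,\Phi(S)\le\Phi(0)-\rho\eta/2$.
\end{lem}

\begin{proof}
If $\ell(0)>\eta$, take $S=1$ and use \eqref{eq:drift}. Otherwise there are at least two clusters. Take $\tau$ from Lemma \ref{lem:narrow} with $h=N$, and let $S=\tau+1$. Up to time $\tau$ we compare $\Phi$ with a linear function $L$ of the opinions.

Let $\widetilde W(t)$ be the matrix that \eqref{eq:W} prescribes when $G(0),\dots,G(t)$ all equal $G(0)$. It equals $W(t)$ for $t<\tau$, and by (c) it depends only on $\U(0),\dots,\U(t)$. Let $Q_N$ be the identity and
\[
Q_t=\E[Q_{t+1}\widetilde W(t)\mid\F_t],\qquad 0\le t<N .
\]
Then $Q_t$ is stochastic, does not mix different clusters, and depends only on $\U(0),\dots,\U(t-1)$. Number the agents so that $x_1(0)\ge\dots\ge x_n(0)$, and let $B$ be the lowest cluster. With $y(t)=Q_tx(t)$, define $L(t)$ and its row vector of coefficients $v_t$ by
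\[
L(t)=(1-b)\sum_{k\notin B}b^{k-1}\big(y_k(t)-y_n(t)\big)=v_t\,x(t).
\]
For $t\le\tau$, both $y_k(t)$ and $x_{[k]}(t)$ lie in the interval spanned by the cluster of $k$. The terms of \eqref{eq:Phi} with $k\in B$ have $x_{[k]}(t)-x_{[n]}(t)\le w(t)$. Therefore
\begin{equation}\label{eq:close}
|L(t)-\Phi(t)|\le2w(t),\qquad t\le\tau .
\end{equation}
Moreover $|L(t)|\le1$, the vector $v_t$ is nonpositive on $B$ and nonnegative elsewhere, and $1\le\|v_t\|_1\le2$.

For $t<\tau$ let $L'=v_{t+1}\big(\widetilde W(t)x(t)+\xi(t+1)\big)$. The noise $\xi(t+1)$ is independent of everything else in this expression. So given $\F_t$, the variable $L'$ has mean $L(t)$ and variance at least $\sigma^2\E[\|v_{t+1}\|_2^2\mid\F_t]\ge\sigma^2/n$. After averaging, the members of $B$ are below $1-\epsilon$ and all other agents are above $\epsilon$. Truncation can thus only raise the former and lower the latter, and $L(t+1)\le L'\le1+2\delta\le2$. It follows that, for $t<\tau$,
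\begin{align*}
\E[L(t+1)\mid\F_t]&\le L(t),\\
\E[(2-L(t+1))^2\mid\F_t]&\ge(2-L(t))^2+\sigma^2/n .
\end{align*}

Sum both inequalities up to $\tau$. The first, with \eqref{eq:close} and Lemma \ref{lem:narrow}, gives $\E\,\Phi(\tau)\le\Phi(0)+2\eta+4n\eta\le\Phi(0)+5n\eta$. The second gives $\E\,\tau\le8n/\sigma^2\le N/2$. Hence with probability at least $1/2$ we have $\tau<N$, and then $\ell(\tau)>\epsilon/2$. By \eqref{eq:drift} at time $\tau$,
\[
\E\,\Phi(\tau+1)\le\Phi(0)+5n\eta-\frac{\rho\epsilon}4+2\delta\le\Phi(0)-\frac{\rho\eta}2,
\]
because $\rho\epsilon/4\ge6n\eta$ and $2\delta\le\rho\eta/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Lemma \ref{lem:descent} repeatedly, restarting at the end of each round. Stop at the first endpoint $T$ with $d_\V(T)\le\eta$, where $T=0$ is allowed. Since $0\le\Phi\le1$, the expected number of rounds is at most $2/(\rho\eta)$. Each round lasts at most $N+1\le17n/\sigma^2$ steps. Thus $\E\,T\le\eta C_0/\sigma^2\le\eta(H+1)$, and $\PP\{T>H\}\le\eta$.

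On $\{T\le H\}$, restart at $T$ and apply Lemma \ref{lem:narrow} to the single cluster $\V$, with $h=H-T$. If $\tau=h$ then $d_\V(H)=w(\tau)$, and otherwise $w(\tau)>\epsilon/2$. In both cases $d_\V(H)\le2w(\tau)/\epsilon$. Hence
\[
\E\,d_\V(H)\le\eta+\frac{4n\eta}{\epsilon}\le\mu\epsilon .
\]
For any $t\ge H$, restarting at time $t-H$ gives the same bound for $\E\,d_\V(t)$.
\end{proof}

\subsection{Failure of quasi-synchronization i.m.\ with opinion-dependent inertia}

Condition (c) served only to make $\widetilde W(t)$ independent of the noise. Without it, a cluster can keep its downward fluctuations and discard its upward ones. It then travels at a steady speed instead of diffusing.

\begin{thm}\label{thm:counter}
Let $\epsilon=1/4$. There are $n$, $\alpha\in(0,1/n]$ and $r\in(0,1)$ with the following property. Suppose that (a) holds, each agent belongs to $\U(t)$ independently with probability $1-r$, and each noise equals $\pm\delta$ with probability $1/2$. Then for every sufficiently small $\delta$ there are coefficients $\alpha_i(t)\in[\alpha,1-\alpha]$, determined by $x(0),\dots,x(t)$ and $\U(t)$, such that $\limsup_{t\to\infty}\E\,d_\V(t)>\epsilon$ for every $x(0)$.
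\end{thm}

The proof is in the Appendix. These communicating sets and noises satisfy all the assumptions of \cite{SWCS}, so the theorem stated there must be read with some condition such as (c).

\begin{rem}\label{rem:gap}
In (3.26)--(3.27) of the arXiv version of \cite{SWCS}, a large diameter is traced back to an earlier time window without a favorable run. The probability of this event is then computed as if the window were fixed, although its position depends on the sample path. That argument uses nothing about the coefficients except their range, so by Theorem \ref{thm:counter} it needs a further ingredient. In our proof this is the recovery estimate of Lemma \ref{lem:descent}.
\end{rem}

\section{Conclusions and discussions}\label{sec:concl}

Under (a)--(c), quasi-synchronization i.m.\ follows from one inequality for the weighted diameter $\Phi$. Applied to a cluster, it shows that the cluster stays narrow. Applied to all agents, it shows that each encounter between clusters makes a fixed amount of progress in expectation. The variance of the noise cancels when the two time scales are compared, which is why $\bar\delta$ does not depend on the noise law. Our value of $\bar\delta$ is very small, and we have not determined its true dependence on $n$.

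\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\begin{proof}[Proof of Theorem \ref{thm:counter}]
We choose the coefficients so that creating two groups at the ends of $[0,1]$ is exponentially more likely than destroying them.

Let $K_0=40^{17}$ and $r=1/(20K_0)$. Take $k$ so large that $\exp((\ln K_0)^2/k)\le1.02$ and that, with probability at least $1-r$, at least $k/2$ out of $k-1$ given agents communicate. Put
\[
n=2k,\qquad \kappa=\frac{\epsilon}{180n},\qquad \alpha=\min\Big\{\frac\kappa k,\frac1{100nK_0}\Big\},
\]
and $A=\{1,\dots,k\}$, $B=\V\setminus A$. Below, $c$ and $C$ are positive constants independent of $\delta$.

Let $m_i$ be the mean opinion of $\Nb_i(t)$, with $m_i=x_i$ if this set is empty. Agent $i$ \emph{leans down} if it picks $\alpha_i(t)\in\{\alpha,1-\alpha\}$ so that $z_i(t):=(W(t)x(t))_i$ equals $(1-\alpha)\min\{x_i,m_i\}+\alpha\max\{x_i,m_i\}$. \emph{Leaning up} is the mirror image. A \emph{free group} is a set of at least $k$ agents evolving on its own with threshold $1$. A set of agents in the real system evolves as a free group as long as its width is at most $\epsilon$ and no communicating outsider is within $\epsilon$ of it.

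\medskip
\emph{Step 1: free groups.} Let a free group lean down, and let $M(t)$ be its highest opinion. We claim that for $K\in\{4,K_0\}$,
\begin{equation}\label{eq:tail}
\PP\{M(t)>y\}\le CK^{-y/\delta}\big(0.7^tK^{M(0)/\delta}+1\big).
\end{equation}
Let $f(y)=K^{y/\delta}$ and $F(t)=\sum_if(z_i(t))$, with sums over the group. Condition on the past up to $z(t)$, and put $u_i=\max\{z_i(t),\delta\}$. Then $x_i(t+1)\le u_i+\xi_i(t+1)$. By convexity, with $x_i$ and $m_i$ taken at time $t+1$,
\[
f(z_i(t+1))\le f(\min\{x_i,m_i\})+\alpha K\sum_jf(u_j).
\]
Call $i$ busy if it and at least $k/2$ other members communicate at time $t+1$. This fails with probability at most $2r$. We split $\E f(\min\{x_i,m_i\})$ into three parts.
\begin{itemize}
\item The event $\xi_i=-\delta$ contributes at most $f(u_i)/(2K)$.
\item The event that $\xi_i=\delta$ and $i$ is not busy contributes at most $rKf(u_i)$.
\item If $\xi_i=\delta$ and $i$ is busy, use $f(m_i)$. The mean $\bar\xi$ of $s\ge k/2$ noises satisfies $\E f(\bar\xi)=\cosh(s^{-1}\ln K)^s\le1.02$. By Jensen's inequality and the symmetry of the selection, the contribution is at most $0.51$ times the average of $f(u_j)$ over $j\ne i$.
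\end{itemize}
Sum over $i$. Since $\frac18+\frac1{20}+0.51+0.01<0.7$, the conditional mean of $F(t+1)$ is at most $0.7\sum_if(u_i)\le0.7(F(t)+nK)$. Iteration, Markov's inequality and $M(t+1)\le\max_iz_i(t)+\delta$ give \eqref{eq:tail}.

Put $D=\lceil5/\delta\rceil$. We shall use the following two facts about free groups, and the mirror image of the first.
\begin{itemize}
\item[(i)] If the group leans down, then $M(t)\le\max\{M(0)-t\delta/4,0\}+\sqrt\delta$ for all $t\le D$, with probability tending to $1$ as $\delta\to0$. This follows from \eqref{eq:tail} with $K=4$ and a union bound, since $0.7<4^{-1/4}$.
\item[(ii)] If the initial width is $w_0$, the width exceeds $y$ within $D$ steps with probability at most $8(w_0^3+C\delta^2)/y^3$. This follows by optional stopping from \eqref{eq:cube}, whose proof uses only the range of the coefficients.
\end{itemize}

\medskip
\emph{Step 2: an attempt to polarize.} Call a state \emph{polarized} if $A$ lies in $[0,\kappa]$ and $B$ lies in $[1-\kappa,1]$. An attempt consists of the seven stages below. In stages 4--6 we condition on a stated event, but the coefficients follow the schedule whether or not it occurs. Here $o(1)$ denotes a quantity that tends to $0$ in probability as $\delta\to0$, under this conditioning and uniformly in the starting state.
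\begin{enumerate}
\item All coefficients equal $1/2$ for $\lceil\delta^{-3}\rceil$ steps. By Theorem \ref{thm:main} the diameter becomes $o(1)$.
\item Everybody leans up for $D$ steps. By (i) and (ii), all opinions become $1-o(1)$.
\item Everybody leans down until $x_n\le\epsilon/6$, for at most $D$ steps. By (i) and (ii), all opinions become $\epsilon/6+o(1)$.
\item Everybody leans down for $\lfloor(5\epsilon/6-\kappa)/\delta\rfloor$ more steps. Condition on agent $n$ being silent and receiving $+\delta$ throughout, which has probability $r/2$ per step. Agent $n$ ends at $\epsilon-\kappa+o(1)$. The others end at $o(1)$ by (i) and (ii), because $(5\epsilon/6-\kappa)/4>\epsilon/6$.
\item From now on $A$ leans down and $B$ leans up. For $k-1$ steps, condition on $\U(t)$ running through the pairs $\{j,n\}$, $j\in B\setminus\{n\}$. This has a positive probability independent of $\delta$. Each meeting gives $j$ and $n$ the same averaged opinion, at most $\alpha\epsilon$ below $x_n$. As $k\alpha\epsilon\le\kappa/4$, with probability tending to $1$ the set $B$ ends in $[\epsilon-2\kappa,\epsilon]$ with width at most $\kappa$.
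\item For $\lceil3\kappa/\delta\rceil$ steps, condition on everybody being silent, with noise $-\delta$ on $A$ and $+\delta$ on $B$. This has probability $(r/2)^n$ per step. Now $A$ is at $o(1)$, and $B$ lies in $[\epsilon+\kappa,1]$ with width at most $\kappa$.
\item Wait $D$ steps. Consider $A$ and $B$ as free groups. By (i), $A$ stays at $o(1)$, while $B$ stays above $\epsilon+\kappa-o(1)$ and ends at $1-o(1)$. By (ii), the width of $B$ stays at most $\epsilon$ except with probability $8(\kappa^3+C\delta^2)/\epsilon^3$. So for small $\delta$, with probability at least $1/2$, the real system agrees with these free groups and ends polarized.
\end{enumerate}
For small $\delta$ an attempt lasts at most $2\delta^{-3}$ steps. Whatever the past, it ends polarized with probability at least
\[
c\,(r/2)^{(5\epsilon/6+3n\kappa)/\delta}=c\,40^{-15.3\,\epsilon/\delta}.
\]

\medskip
\emph{Step 3: the coefficients.} Divide time into periods of length $\Theta=\lceil40^{16\epsilon/\delta}\rceil$. In each period, repeat attempts until one ends polarized. For the rest of the period let $A$ lean down and $B$ lean up. Since $\Theta\delta^3\,40^{-15.3\epsilon/\delta}\to\infty$, some attempt succeeds with probability tending to $1$.

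After a success, $A$ and $B$ evolve as free groups as long as they stay in $[0,\epsilon]$ and $[1-\epsilon,1]$. By \eqref{eq:tail} with $K=K_0$, the probability that either leaves its interval before the period ends is at most
\[
C\Theta K_0^{(\kappa-\epsilon)/\delta}\le C\Theta\,40^{-16.9\,\epsilon/\delta}\to0 .
\]
So at the end of each period $d_\V\ge1-2\epsilon=1/2$ with probability tending to $1$, uniformly over the periods. For small $\delta$ this gives $\E\,d_\V(j\Theta)\ge1/3>\epsilon$ for all $j\ge1$.
\end{proof}

\end{document}
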